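# Globally Optimal Bilevel Reinforcement Learning at a Cost Independent of the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty methods for bilevel reinforcement learning (RL) find stationary points, and global optimization over stationary policies is NP-hard. We show that the cost of global optimization is governed by the pushforward coverability $C$ of the dynamics. This quantity stays bounded for dense or low-rank kernels on arbitrarily large state spaces. Consider Stackelberg Markov games and incentive design with a fixed number of players and actions, effective horizon $H$, and values in $[0,1]$. Given access to transition densities, we find an $\epsilon$-feasible, globally $\epsilon$-optimal stationary solution in time $\exp(\tilde O(CH/\epsilon^2))$, whatever the number of states. The lower level may be an unregularized general-sum Markov game. Under the randomized Gap Exponential Time Hypothesis, the exponent is optimal up to logarithms in $C$, $H$ and $\epsilon$ simultaneously. The method also gives an approximation scheme for stationary Markov perfect equilibria of general-sum games with bounded coverability.

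## 1 Introduction

In bilevel RL, a leader commits to a policy or an incentive scheme, and followers solve the resulting sequential decision problem. The leader wants the commitment that produces the best outcome.

Shen, Yang and Chen (2024) developed a penalty framework for this problem. They add the followers' optimality gap to the leader's objective and relate the local and global minimizers of the sum to bilevel solutions. Their algorithm finds a stationary point of the penalized objective when the lower level is a regularized Markov decision process (MDP) or a regularized zero-sum game. Stationarity, however, does not bound the leader's loss relative to the best commitment.

Two hardness results stand in the way of such a bound. Optimal stationary commitment is NP-hard with one follower (Letchford et al., 2012). With two general-sum followers, even finding a stationary equilibrium is PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). Exhaustive search takes time exponential in the number of states. This leads to our question.

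> **How much computation does a globally optimal solution require, and must that amount grow with the state space?**

We answer it in terms of one standard parameter, the pushforward coverability $C$. States interact only through expectations of value functions under the transition kernel. When $C$ is bounded, the values at a small random set of states predict these expectations. We enumerate the possible values on that set. Each guess defines a *convex* penalty over the randomized decisions of all players, which measures their inconsistency with the guess. We minimize it with a first-order method and round the result to one stationary profile.

### 1.1 Our contributions

1. **Global optimality.** Theorem 1 solves the bilevel problem globally in time $\exp(\tilde O(CH/\epsilon^2))$. The algorithm inspects only $\mathrm{poly}(C,H,1/\epsilon)$ states. It also globally minimizes the penalized objective, for any penalty constant.
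2. **A matching lower bound.** Theorem 2 rules out time $\mathrm{poly}(|\mathcal S|)\,2^{o(CH/\epsilon^2)}$ under randomized Gap-ETH, however the three parameters scale relative to each other.
3. **Stronger solution concepts.** With a regularized single-agent or zero-sum lower level, the design is near-optimal against the *exact* response (Corollary 1). In tabular general-sum games, we obtain a near-best stationary equilibrium whose incentive constraints hold approximately at *every* state (Corollary 2).

| | Shen et al. (2024) | This work |
|---|---|---|
| Lower level | single agent or zero-sum | general-sum |
| Regularization | needed for convergence | optional |
| Design variable | smooth parameterization | chosen state by state |
| Upper-level objective | smooth function | discounted return |
| Coverage | initial distribution of full support | coverability $C$ |
| Guarantee | stationary point | global $\epsilon$-optimum |
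| Cost | polynomially many iterations | $\exp(\tilde\Theta(CH/\epsilon^2))$ |

*Table 1: Comparison for fixed numbers of players and actions. Our lower bound assumes randomized Gap-ETH.*

### 1.2 Related works

**Bilevel RL.** Chakraborty et al. (2024), Thoma et al. (2024) and Yang et al. (2025) develop hypergradient methods. Zeng et al. (2026) let the regularization vanish, and Zheng et al. (2026) give a stochastic method for zero-sum lower levels. These works guarantee stationarity. Global guarantees are known for special structures, such as myopic followers (Zhong et al., 2023) and reward shaping on trees or deterministic processes (Ben-Porat et al., 2024).

**Stationary equilibria.** PPAD-hardness persists with a single controller (Farina et al., 2026). Jin et al. (2023) give an approximation algorithm for turn-based games with a constant number of states. Sparse sampling (Kearns et al., 2000) avoids dependence on the number of states, but returns nonstationary play and does not optimize over equilibria. Dominated kernels are classical in existence theorems (Nowak, 1985; He and Sun, 2017).

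**Sampling and coverage.** Our density condition comes from Munos (2003); see also Xie and Jiang (2021) and Amortila et al. (2024). Rust (1997) used sampled states and transition densities for single-agent dynamic programming. The scheme of guessing on a sample, solving a convex program and rounding is due to Arora, Karger and Karpinski (1999), for dense combinatorial problems. Goldreich et al. (1998) obtained implicit solutions to such problems in constant time. Variance-based horizon bounds go back to Azar et al. (2013), and our quadratic test resembles the mean estimator of Catoni (2012).

The new ingredients are a convex certificate for the values and best-response values of a stationary profile, an error analysis that makes the exponent linear in $H$, and the matching reduction.

## 2 Problem Formulations

### 2.1 Bilevel RL with a general-sum lower level

Let $\mathcal S$ be a finite state space, $\gamma\in[0,1)$ and $H=1/(1-\gamma)$. Player $0$ is the leader and players $1,\dots,m$ are followers. Player $i$ has a finite action set $\mathcal A_i$, and $\mathcal A=\prod_i\mathcal A_i$.

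A *local decision* $z$ consists of a mixed action for each player and an incentive vector in $[0,1]^d$ chosen by the leader. It has $D=d+\sum_i|\mathcal A_i|$ coordinates. A *profile* $\mathbf z=(z_s)_{s\in\mathcal S}$ assigns a local decision to each state. We write $\mathbf z=(x,\pi)$ to separate the leader's part from the followers' part.

Player $i$ has a reward $u_i(s,z)\in[0,1]$, a kernel $P_i(\cdot|s,a)$ and an initial distribution $\rho_i$. Usually the kernels and initial distributions are common to all players. Let $P_i(\cdot|s,z)$ be the average of $P_i(\cdot|s,a)$ over independently drawn actions. We assume
$$|u_i(s,z)-u_i(s,z')|\le L\|z-z'\|_\infty^{1/2},$$
which allows entropy regularization. The normalized value of player $i$ is
$$V_i^{\mathbf z}(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tu_i(s_t,z_{s_t})\,\Big|\,s_0=s\Big].$$

For a follower $i$, let $V_{m+i}^{\mathbf z}(s)$ be its best-response value. The index $m+i$ shares the reward, kernel and initial distribution of $i$. This gives $K=2m+1$ value functions. Write $\mu V=\sum_s\mu(s)V(s)$ and $J_j(\mathbf z)=\rho_jV_j^{\mathbf z}$, and define
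$$f(\mathbf z)=-J_0(\mathbf z),\qquad \psi(\mathbf z)=\max_{1\le i\le m}\big(J_{m+i}(\mathbf z)-J_i(\mathbf z)\big).$$
For a tolerance $\delta\ge0$, the bilevel problem is
$$\mathcal{BM}_\delta:\qquad f_\delta^*=\min_{\mathbf z}f(\mathbf z)\quad\text{s.t.}\quad\psi(\mathbf z)\le\delta .$$
The case $\delta=0$ requires an exact Nash equilibrium among the followers. An *$\epsilon$-solution* is a profile with $\psi\le\delta+\epsilon$ and $f\le f_\delta^*+\epsilon$.

### 2.2 Applications

**Stackelberg Markov games.** Take $m=1$ and $d=0$. Up to normalization, $\psi$ is the value penalty of Shen et al. (2024).

**Incentive design and reward shaping.** Take $|\mathcal A_0|=1$, and let the incentive vector list the bonuses paid at a state. The designer may evaluate play under its own kernel $P_0$. For two zero-sum followers, $\psi$ is within a factor of two of the Nikaido–Isoda function.

**Equilibrium selection.** Take $|\mathcal A_0|=1$ and $d=0$, and let $u_0$ be the average reward of the followers. Then $\mathcal{BM}_0$ asks for a stationary equilibrium of maximal welfare.

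### 2.3 Coverability

**Assumption 1.** There are a distribution $\nu$ on $\mathcal S$ and a known $C\ge1$ such that $P_i(\cdot|s,a)\le C\nu$ and $\rho_i\le C\nu$ for all $i,s,a$. The algorithm can sample from $\nu$. It can also evaluate the rewards and the ratios $P_i(s'|s,a)/\nu(s')$ and $\rho_i(s')/\nu(s')$, with $0/0=0$.

Every tabular game satisfies this assumption. For a common kernel and initial distribution, the smallest constant is
$$C=\sum_{s'}\max\Big\{\rho(s'),\ \max_{s,a}P(s'|s,a)\Big\},\tag{1}$$
with $\nu$ proportional to the summand. If all transition probabilities are $O(1/|\mathcal S|)$, then $C=O(1)$.

If $P$ has rank $r$, then $C\le r+1$. To see this, take $r$ rows of maximal volume. By Cramer's rule they express every row with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008), so their sum dominates every row.

We count arithmetic operations and oracle calls. Since listing a profile takes $|\mathcal S|$ steps, the algorithm returns a procedure. On the first query at $s$, it draws $z_s$ with independent coins and stores it. This defines a single stationary profile whose law does not depend on the order of queries. Our success probabilities include these coins.

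## 3 Convex Penalty Reformulation of Bilevel RL

Fix $\epsilon\in(0,1]$ and set
$$\kappa=\epsilon/64,\qquad \beta=\kappa/H,\qquad \zeta=\beta^2/(500C).$$

### 3.1 A variance-aware test and its error propagation

Let $G$ be the multiples of $1/\lceil1/\beta\rceil$ in $[0,1]$. Rounding to $G$ costs at most $\beta/2$. Let $Z$ be the set of local decisions whose coordinates are multiples of $1/N$, where $N=\lceil(L+D)^2/\beta^2\rceil$. Every local decision can be rounded to $Z$, player by player, with error at most $1/N$ per coordinate.

For $z\in Z$, put $\mathrm{Dev}_j(z)=\{z\}$ if $j\le m$. Let $\mathrm{Dev}_{m+i}(z)$ consist of the points of $Z$ that agree with $z$ outside follower $i$'s mixed action. For $\mathbf z\in Z^{\mathcal S}$, define $\bar V_j^{\mathbf z}$ by
$$\bar V_j^{\mathbf z}(s)=\max_{z'\in\mathrm{Dev}_j(z_s)}\big[(1-\gamma)u_j(s,z')+\gamma P_j(\cdot|s,z')\bar V_j^{\mathbf z}\big].\tag{2}$$

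**Lemma 1 (Discretization).** *If $\mathbf z'\in Z^{\mathcal S}$ and $\|z_s-z_s'\|_\infty\le1/N$ for all $s$, then $\|V_j^{\mathbf z}-\bar V_j^{\mathbf z'}\|_\infty\le\kappa$ for all $j$.*

Predicting every expectation in (2) to accuracy $\beta$ would take a sample size quadratic in $H$. We allow a larger error where the variance is large. For a finite measure $\alpha$ on $[0,1]$ and $c\in[0,1]$, let
$$\Gamma_k(\alpha,c)=\Big|\int(w-c)\,d\alpha\Big|-k\kappa\int(w-c)^2d\alpha-k\beta .$$
The test $\Gamma_k(\alpha,c)\le0$ says that $c$ is an acceptable prediction of the mean. It is a convex condition on $\alpha$. Although it permits errors of order $\kappa$ in a single step, the total error stays of order $\kappa$.

**Lemma 2 (Error propagation).** *Consider a Markov chain with rows $\mu_s\le C\nu$, rewards $u(s)\in[0,1]$ and normalized value $V$. Let $W:\mathcal S\to[0,1]$ and $E\subseteq\mathcal S$, and let $\alpha_s$ be the law of $W$ under $\mu_s$. Suppose each $s\notin E$ has a $c\in[0,1]$ with*
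$$\Gamma_5(\alpha_s,c)\le0\quad\text{and}\quad(1-\gamma)u(s)+\gamma c\le W(s)+\beta .$$
*Then $V\le W+11\kappa+CH\nu(E)$ outside $E$. If the second condition is replaced by $(1-\gamma)u(s)+\gamma c\ge W(s)-\beta$, then $V\ge W-11\kappa-CH\nu(E)$ outside $E$.*

Appendices B.1 and B.2 prove these lemmas.

### 3.2 The sketch penalty and its relation to solutions

Draw a sample $y_1,\dots,y_n$ independently from $\nu$, where
$$\omega=\frac{\kappa^2}{10H\log\big(800K(|\mathcal A|+1)|G|/\zeta\big)},\qquad n=\Big\lceil\frac C\omega\log\frac{100C}{\omega}\Big\rceil .$$
A *sketch* $\theta$ assigns a vector in $G^K$ to each sampled state. It is a guess of the $K$ value functions there. For a distribution $\mu\le C\nu$, define
$$\hat\alpha_{j,\mu}=\frac1n\sum_{k=1}^n\frac{\mu(y_k)}{\nu(y_k)}\,\delta_{\theta_j(y_k)},\qquad I_j(\mu)=\{c\in G:\Gamma_2(\hat\alpha_{j,\mu},c)\le0\},$$
where $\delta_w$ is the point mass at $w$. The set $I_j(\mu)$ contains the sketch's predictions of the mean of the $j$th value function under $\mu$. A sketch is *valid* if every $I_j(\rho_j)$ is nonempty. Its *claimed values* are then $t_j=\min I_j(\rho_j)$.

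**Labels.** A label is a pair $l=(z,w)\in\Lambda:=Z\times G^K$. It is *admissible at $s$* if both of the following hold for every $j$.

- (i) For every $z'\in\mathrm{Dev}_j(z)$, some $c\in I_j(P_j(\cdot|s,z'))$ satisfies $(1-\gamma)u_j(s,z')+\gamma c\le w_j+\beta$.
- (ii) For some $z'\in\mathrm{Dev}_j(z)$, some $c\in I_j(P_j(\cdot|s,z'))$ satisfies $(1-\gamma)u_j(s,z')+\gamma c\ge w_j-\beta$.

Let $\chi(s,l)$ be the indicator that $l$ is not admissible at $s$. At a sampled state $s$, let $\Lambda_\theta(s)$ consist of the labels with $w=\theta(s)$. At other states, let $\Lambda_\theta(s)=\Lambda$. Our variable is
$$q\in\mathcal Q_\theta:=\prod_s\Delta(\Lambda_\theta(s)).$$
For a function $\varphi$ of a state and a label, write $\langle\varphi,q\rangle=\mathbb E_{y\sim\nu,\,l\sim q_y}\varphi(y,l)$.

**Tests.** The set $\mathcal T(s)$ consists of the zero function and all functions
$$\varphi(y,(z,w))=\frac{\mu(y)}{\nu(y)}\big[\sigma(w_j-c)-3\kappa(w_j-c)^2-3\beta\big].$$
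Here $0\le j\le2m$, $\mu\in\{P_j(\cdot|s,z'):z'\in Z\}\cup\{\rho_j\}$, $c\in I_j(\mu)$ and $\sigma=\pm1$. We have $|\varphi|\le2C$ and $|\mathcal T(s)|\le N_{\mathcal T}:=1+2K(|Z|+1)|G|$.

Let $\alpha^q_{j,\mu}$ be the law of $w_j$ when $y\sim\mu$ and $(z,w)\sim q_y$. Then
$$\max_{\sigma}\langle\varphi,q\rangle=\Gamma_3(\alpha^q_{j,\mu},c)\le1 .\tag{3}$$

The *sketch penalty* is the nonnegative convex function
$$p_\theta(q)=\langle\chi,q\rangle+\mathbb E_{s\sim\nu}\max_{\varphi\in\mathcal T(s)}\langle\varphi,q\rangle .\tag{4}$$
Its first term charges labels that violate the predicted Bellman equations. Its second term charges predictions that disagree with the labels.

**Lemma 3 (From profiles to small penalty).** *Fix a profile $\mathbf z^*$. With probability at least $0.99$ over the sample, some valid sketch satisfies $\min_{\mathcal Q_\theta}p_\theta\le\zeta$ and $|t_j-J_j(\mathbf z^*)|\le8\kappa$ for all $j$.*

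**Lemma 4 (From small penalty to profiles).** *Suppose the sample contains every state with $\nu(s)>\omega/C$. Let $\theta$ be valid, and let $q\in\mathcal Q_\theta$ satisfy $p_\theta(q)\le4\zeta$. Draw $(z_s,W(s))\sim q_s$ independently over $s$. With probability at least $0.99$, there is a set $E$ with $\nu(E)\le\beta/C$ such that, for all $j$,*
$$|V_j^{\mathbf z}-W_j|\le13\kappa\ \text{ outside }E,\qquad |J_j(\mathbf z)-t_j|\le24\kappa .$$

The proofs are in Appendices B.3 and B.4.

## 4 A Globally Optimal Penalty-based Algorithm

### 4.1 The algorithm and its guarantee

We minimize (4) by stochastic mirror descent with
$$T=\lceil10^6C^2\zeta^{-2}\log(2|\Lambda|N_{\mathcal T})\rceil,\qquad \eta=\frac{1}{3C}\sqrt{\frac{2\log|\Lambda|}{T}} .$$
An iterate is stored as a list of past tests and evaluated only at states where it is needed.

**Algorithm 1.**

1. Draw $y_1,\dots,y_n\sim\nu$.
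2. For each valid sketch $\theta$:
   - (a) For $k=1,\dots,T$, define $q^k_y(l)\propto\exp\big(-\eta\sum_{k'<k}(\chi+\varphi_{k'})(y,l)\big)$ on $\Lambda_\theta(y)$. Draw $s_k\sim\nu$. Estimate $\langle\varphi,q^k\rangle$ for all $\varphi\in\mathcal T(s_k)$ from $T$ fresh draws of $y\sim\nu$. Let $\varphi_k$ have the largest estimate.
   - (b) Set $\bar q^\theta=\frac1T\sum_kq^k$. Estimate $p_\theta(\bar q^\theta)$ to accuracy $\zeta$ from fresh states. Accept $\theta$ if the estimate is at most $3\zeta$.
3. Among accepted sketches with $\max_i(t_{m+i}-t_i)\le\delta+16\kappa$, choose one with the largest $t_0$.
4. Return the profile obtained by drawing a label from $\bar q^\theta_s$ independently at each state.

The random states in Step 2 are shared by all sketches.

**Lemma 5 (Penalty minimization).** *Given the sample and a sketch, $p_\theta(\bar q^\theta)\le\min_{\mathcal Q_\theta}p_\theta+\zeta$ with probability at least $0.99$.*

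**Theorem 1 (Global optimality).** *Suppose Assumption 1 holds and $\mathcal{BM}_\delta$ is feasible. Let $\iota=\log\big(4|\mathcal A|CH(L+D)/\epsilon\big)$. With probability at least $0.9$, Algorithm 1 returns a stationary profile with*
$$\psi(\mathbf z)\le\delta+\epsilon,\qquad f(\mathbf z)\le f_\delta^*+\epsilon .$$
*Its running time is*
$$\exp\Big(O\Big(\frac{mCH}{\epsilon^2}\,\iota^3+D\iota\Big)\Big).\tag{5}$$
*It inspects $\mathrm{poly}(D,C,H,1/\epsilon,\iota)$ states, and each query to the output costs $\exp(O(D\iota))$.*

*For any $\lambda\ge0$, Step 3 may instead minimize $-t_0+\lambda\max_i(t_{m+i}-t_i)$ over accepted sketches. With the same probability, the output is then within $(1+\lambda)\epsilon$ of the global minimum of $f+\lambda\psi$.*

See Appendices C.1 and C.2 for the proofs.

### 4.2 Exact responses and Markov perfect equilibria

For regularized single-agent and zero-sum lower levels, the relaxation of the constraint can be removed.

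**Corollary 1 (Exact responses).** *Suppose Assumption 1 holds. Let $m=1$, or let $m=2$ with $u_1+u_2=1$ and $P_1=P_2$. In the $\ell_1$ norm, assume that each follower's reward is $\tau$-strongly concave in its own mixed action and that $u_0$ is $1$-Lipschitz in the followers' mixed actions. Let $\pi^*(x)$ be the followers' unique Markov perfect equilibrium. In time $\exp(\mathrm{poly}(D,C,H,1/\tau,1/\epsilon,\log(2+L)))$, one can find $\hat x$ such that, with probability at least $0.9$,*
$$f(\hat x,\pi^*(\hat x))\le\inf_xf(x,\pi^*(x))+\epsilon .$$

In tabular games, the incentive constraints can be enforced at every state with the same exponent as in Theorem 1.

**Corollary 2 (Markov perfection).** *Consider a game given by tables, with $d=0$ and $u_i(s,z)=\mathbb E_{a\sim z}r_i(s,a)$. Let $f^*_{\rm MPE}$ be the minimum of $f$ over profiles in which the followers play a stationary Markov perfect equilibrium. In time $\mathrm{poly}(\text{input size})$ times (5), one can find a stationary profile that, with probability at least $0.9$, satisfies*
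$$f(\mathbf z)\le f^*_{\rm MPE}+\epsilon,\qquad V_{m+i}^{\mathbf z}(s)-V_i^{\mathbf z}(s)\le\epsilon\quad\text{for all }i\ge1,\ s\in\mathcal S .$$

Taking $|\mathcal A_0|=1$ gives a polynomial-time approximation scheme for stationary Markov perfect equilibria when $C$, $H$ and $D$ are fixed. Without the bound on $C$, this problem is PPAD-hard at constant accuracy (Daskalakis et al., 2023). The corollaries are proved in Appendices C.3 and C.4.

## 5 A Matching Lower Bound

We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017). It concerns the task of distinguishing satisfiable 3-CNF formulas on $R$ variables from those in which every assignment violates at least an $\eta_0$ fraction of the clauses. It asserts that, for some $\eta_0>0$, no randomized algorithm does this in time $2^{o(R)}$.

**Theorem 2 (Optimality of the exponent).** *Assume randomized Gap-ETH. Let $C_R\ge5$, $H_R\ge2$ and $1/\epsilon_R\ge16/\eta_0$ be polynomial-time computable integer sequences with $C_RH_R/\epsilon_R^2=\Theta(R)$. Consider tabular Stackelberg Markov games with one follower, $|\mathcal A_0|=3$, $|\mathcal A_1|=2$, horizon $H_R$ and coverability at most $C_R$. No randomized algorithm finds an $\epsilon_R$-solution of $\mathcal{BM}_0$ on all such games, with probability $0.9$, in time*
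$$\mathrm{poly}(|\mathcal S|)\cdot2^{o(C_RH_R/\epsilon_R^2)} .$$

In particular, any two of the parameters may be held fixed. The next result shows that three other features of Theorem 1 are needed.

**Proposition 1 (Limits of the guarantee).** *The following hold for Stackelberg Markov games with $\gamma=1/2$.*

- *(a) Approximating $f_0^*$ within a small absolute constant is NP-hard even when $C\le4$. Thus, without regularization, the constraint must be relaxed.*
- *(b) Finding an $\epsilon$-solution of $\mathcal{BM}_0$ is NP-hard for a constant $\epsilon$, even if the state distribution under every profile is at most $6\rho$ at all times. Thus the distribution mismatch coefficient cannot replace $C$.*
- *(c) Suppose the ratio oracle is replaced by a simulator of $P$. There are games with $C=5$ and rank four on which any algorithm that finds a $1/20$-solution with probability $0.9$ must base some state's decision on $\Omega(|\mathcal S|)$ simulator calls.*

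Appendix D contains the proofs.

## 6 Concluding Remarks

For fixed numbers of players and actions, and under randomized Gap-ETH, the logarithm of the time needed for global bilevel RL is $\tilde\Theta(CH/\epsilon^2)$. In our normalization, this is also the order of the minimax sample complexity of an ordinary MDP with $C$ states (Azar et al., 2013). General-sum lower levels have the same worst-case exponent as a single follower.

The result classifies the complexity of the problem; its enumeration is too expensive for direct use. It does not cover designs that couple the states through many shared parameters, such as neural reward models. We do not know the optimal exponent in Corollary 1, or whether finding an arbitrary equilibrium is cheaper than finding a near-best one.

# Appendix

## A Preliminary results

Call a finite measure $\alpha'$ *close to* a probability measure $\alpha$ if, for all $c\in G$ and $e\in\{1,2\}$,
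$$\Big|\int(w-c)^e\,d(\alpha'-\alpha)\Big|\le\frac{\kappa v_c+\beta}{2},\qquad v_c=\int(w-c)^2d\alpha .$$
Closeness is preserved under convex combinations of pairs $(\alpha',\alpha)$.

For $1\le k\le5$ we have $k\kappa\le1$, so closeness gives $|\Gamma_k(\alpha',c)-\Gamma_k(\alpha,c)|\le\kappa v_c+\beta$. Equivalently,
$$\Gamma_{k+1}(\alpha,c)\le\Gamma_k(\alpha',c)\le\Gamma_{k-1}(\alpha,c)\qquad(c\in G).\tag{6}$$

**Lemma 6 (Concentration).** *Let $\alpha'=\sum_k\omega_k\delta_{w_k}$ have independent summands, with $w_k\in[0,1]$, and let its mean be the probability measure $\alpha$. Suppose each summand is deterministic or satisfies $0\le\omega_k\le\omega$. Then $\alpha'$ fails to be close to $\alpha$ with probability at most $\zeta/\big(200K(|\mathcal A|+1)\big)$.*

*Proof.* Fix $c$ and $e$, and put $X_k=\omega_k(w_k-c)^e$ and $t=(\kappa v_c+\beta)/2$. We have $|X_k-\mathbb EX_k|\le2\omega$ and $\sum_k\mathrm{Var}X_k\le\omega v_c\le2\omega t/\kappa$. By Bernstein's inequality, a deviation larger than $t$ has probability at most
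$$2\exp\Big(-\frac{t^2}{4\omega t/\kappa+4\omega t/3}\Big)\le2\exp\Big(-\frac{\kappa t}{5\omega}\Big)\le2\exp\Big(-\frac{\kappa^2}{10H\omega}\Big).$$
Sum over the $2|G|$ pairs $(c,e)$ and insert the definition of $\omega$. ∎

The *base pairs at $s$* are the pairs $(j,\mu)$ with $\mu=\rho_j$ or $\mu=P_j(\cdot|s,a)$. There are at most $K(|\mathcal A|+1)$ of them. The measures used below depend linearly on $\mu$. Closeness for the base pairs therefore implies closeness for every pair $(j,\mu)$ occurring in $\mathcal T(s)$.

## B Proofs for Section 3

### B.1 Proof of Lemma 1

If $\|z-z'\|_\infty\le1/N$, the two joint action distributions are within $D/N$ in $\ell_1$. For any $V:\mathcal S\to[0,1]$, the quantity $(1-\gamma)u_j(s,z)+\gamma P_j(\cdot|s,z)V$ therefore changes by at most
$$L/\sqrt N+D/N\le\beta\tag{7}$$
when $z$ is replaced by $z'$.

Every unilateral deviation from $z_s$ is within $1/N$ of a grid deviation from $z_s'$, and conversely. So the Bellman operators of $V_j^{\mathbf z}$ and $\bar V_j^{\mathbf z'}$ differ by at most $\beta$ on such $V$. Both are $\gamma$-contractions, so their fixed points differ by at most $H\beta=\kappa$. ∎

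### B.2 Proof of Lemma 2

Let $g(w)=w-5\kappa w^2$. On $[0,1]$ it is concave, with $0\le g(w)\le w$ and $0\le g'\le1$. Put $U=g\circ W$.

Fix $s\notin E$. The identity $g(w)=g(c)+g'(c)(w-c)-5\kappa(w-c)^2$ and the test $\Gamma_5(\alpha_s,c)\le0$ give
$$\mu_sU\le g(c)+5\beta .$$
Also $(1-\gamma)u(s)\le(1-\gamma)g(u(s))+5\beta$. Since $g$ is concave, nondecreasing and $1$-Lipschitz,
$$(1-\gamma)u(s)+\gamma\mu_sU\le g\big((1-\gamma)u(s)+\gamma c\big)+10\beta\le U(s)+11\beta .$$
For $s\in E$, the left side is at most $1\le U(s)+1$. Hence, at every state,
$$(V-U)(s)\le11\beta+\mathbf 1_E(s)+\gamma\mu_s(V-U).$$

Iterate this inequality from a state outside $E$. At each later time, the chain lies in $E$ with probability at most $C\nu(E)$. Since $U\le W$, the first claim follows.

For the second claim, replace $(u,W,c)$ by $(1-u,1-W,1-c)$. This leaves $\Gamma_5$ unchanged and replaces $V$ by $1-V$. ∎

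### B.3 Proof of Lemma 3

Round $\mathbf z^*$ to $\mathbf z'\in Z^{\mathcal S}$. Let $W_j$ be $\bar V_j^{\mathbf z'}$ rounded to $G$. These objects do not depend on the sample. Let $\theta$ be the restriction of $W$ to the sample, and let $q_s$ be the point mass at $(z'_s,W(s))$. Then $q\in\mathcal Q_\theta$.

The measure $\hat\alpha_{j,\mu}$ has mean $\alpha^q_{j,\mu}$ and independent summands of weight at most $C/n\le\omega$. Call $s$ *good* if $\hat\alpha_{j,\mu}$ is close to $\alpha^q_{j,\mu}$ for all base pairs at $s$. By Lemma 6, each state fails to be good with probability at most $\zeta/200$. By Markov's inequality, with probability at least $0.99$ the states that are not good have $\nu$-mass at most $\zeta/2$. Assume this event.

Let $s$ be good, and let $(j,\mu)$ occur in $\mathcal T(s)$. We need two facts.

1. Let $c$ be $\mu\bar V_j^{\mathbf z'}$ rounded to $G$. Then $|\mu W_j-c|\le\beta$, so $\Gamma_1(\alpha^q_{j,\mu},c)\le0$. By (6), $c\in I_j(\mu)$.
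2. Every $c\in I_j(\mu)$ satisfies $\Gamma_3(\alpha^q_{j,\mu},c)\le0$, again by (6).

Fact 1 and (2) show that $(z'_s,W(s))$ is admissible at $s$, because the two rounding errors total at most $\beta$. Fact 2 and (3) show that all tests at $s$ are nonpositive. Good states thus contribute nothing to (4), and the contribution of any other state is at most $2\nu(s)$. Hence $p_\theta(q)\le\zeta$.

A good state exists, so both facts apply to $\mu=\rho_j$. The first makes $\theta$ valid. The second gives $|\rho_jW_j-t_j|\le3\kappa+3\beta$. Adding the rounding error $\beta/2$ and the error $\kappa$ from Lemma 1 yields $|t_j-J_j(\mathbf z^*)|\le8\kappa$. ∎

### B.4 Proof of Lemma 4

The law of $W_j$ under $\mu$ is $\alpha^W_{j,\mu}=\sum_y\mu(y)\delta_{W_j(y)}$. Its summands are independent and its mean is $\alpha^q_{j,\mu}$. The summands at sampled states are deterministic, by the definition of $\mathcal Q_\theta$. All others have weight $\mu(y)\le C\nu(y)\le\omega$. So Lemma 6 applies.

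Let $E$ contain each state $s$ at which at least one of the following occurs:

- the drawn label is not admissible;
- some $\varphi\in\mathcal T(s)$ has $\langle\varphi,q\rangle>\beta$;
- $\alpha^W_{j,\mu}$ is not close to $\alpha^q_{j,\mu}$ for some base pair at $s$.

By (4) and Lemma 6,
$$\mathbb E\,\nu(E)\le\frac{p_\theta(q)}{\beta}+\frac{\zeta}{200}\le\frac{5\zeta}{\beta}=\frac{\beta}{100C}.$$
Thus $\nu(E)\le\beta/C$ with probability at least $0.99$. On this event, $CH\nu(E)\le\kappa$.

Let $s\notin E$, and let $(j,\mu,c)$ occur in $\mathcal T(s)$. By (6) and (3),
$$\Gamma_4(\alpha^W_{j,\mu},c)\le\Gamma_3(\alpha^q_{j,\mu},c)\le\beta,\qquad\text{so}\qquad\Gamma_5(\alpha^W_{j,\mu},c)\le0 .\tag{8}$$

Apply the first part of Lemma 2 to a chain attaining the maximum in (2). Condition (i) and (8) give $\bar V_j^{\mathbf z}\le W_j+12\kappa$ outside $E$.

Apply the second part to the chain that uses the decisions $z'$ from condition (ii) outside $E$ and uses $z_s$ on $E$. Its value is at most $\bar V_j^{\mathbf z}$, so $\bar V_j^{\mathbf z}\ge W_j-12\kappa$ outside $E$. Lemma 1 now gives the pointwise bound $13\kappa$.

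Finally, $E\ne\mathcal S$, so (8) holds for $(j,\rho_j,t_j)$. It gives $|\rho_jW_j-t_j|\le10\kappa$. Therefore $|J_j(\mathbf z)-t_j|\le13\kappa+\rho_j(E)+10\kappa\le24\kappa$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 5

Let $q$ minimize $p_\theta$ on $\mathcal Q_\theta$. At each state, the iterates are exponential weights with losses in $[-3C,3C]$. For every loss sequence, their regret is at most $\eta^{-1}\log|\Lambda|+\eta T(6C)^2/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Averaging over $\nu$ gives
$$\sum_{k=1}^T\langle\chi+\varphi_k,\,q^k-q\rangle\le3C\sqrt{2T\log|\Lambda|}.$$

Condition on the iterations before $k$. Since $\varphi_k\in\mathcal T(s_k)$ and $s_k\sim\nu$, we have $\mathbb E\langle\chi+\varphi_k,q\rangle\le p_\theta(q)$.

Each estimate averages $T$ independent numbers in $[-2C,2C]$. The largest estimation error over $\mathcal T(s_k)$ therefore has mean at most $2C\sqrt{2\log(2N_{\mathcal T})/T}$. Hence
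$$\mathbb E\langle\chi+\varphi_k,q^k\rangle\ge p_\theta(q^k)-4C\sqrt{2\log(2N_{\mathcal T})/T}.$$
Summing over $k$ and using convexity gives
$$\mathbb E\,p_\theta(\bar q^\theta)-p_\theta(q)\le10C\sqrt{\log(2|\Lambda|N_{\mathcal T})/T}\le\zeta/100 .$$
The excess $p_\theta(\bar q^\theta)-p_\theta(q)$ is nonnegative, so Markov's inequality finishes the proof. ∎

### C.2 Proof of Theorem 1

**Estimating the penalty.** By (4), $p_\theta(\bar q^\theta)$ is the $\nu$-mean of a function with values in $[0,2]$. Average this function over $M$ fresh states. Estimate the inner products in it from $M$ further states. By Hoeffding's inequality, the total error exceeds $\zeta$ with probability at most
$$2e^{-M\zeta^2/8}+2MN_{\mathcal T}\,e^{-M\zeta^2/(32C^2)} .$$
Choose $M$, polynomial in $C$, $1/\zeta$, $Kn\log|G|$ and $\log N_{\mathcal T}$, to make this at most $0.01|G|^{-Kn}$. There are at most $|G|^{Kn}$ sketches, so all estimates are accurate with probability at least $0.99$.

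**Correctness.** At most $C/\omega$ states have $\nu(s)>\omega/C$. The sample misses one of them with probability at most $(C/\omega)e^{-n\omega/C}\le0.01$.

Let $\mathbf z^*$ solve $\mathcal{BM}_\delta$; it exists by compactness and continuity. Apply Lemma 3 to $\mathbf z^*$ and Lemma 5 to the resulting sketch. That sketch reaches penalty at most $2\zeta$, so it is accepted. Its claimed values satisfy
$$\max_i(t_{m+i}-t_i)\le\delta+16\kappa,\qquad -t_0\le f_\delta^*+8\kappa .$$
The sketch chosen in Step 3 therefore satisfies the same two inequalities. Having been accepted, it has penalty at most $4\zeta$. Step 4 uses fresh coins, so Lemma 4 gives
$$\psi(\mathbf z)\le\delta+64\kappa,\qquad f(\mathbf z)\le f_\delta^*+32\kappa .$$
We used five events, each failing with probability at most $0.01$.

For the penalized objective, let $\mathbf z^*$ minimize $f+\lambda\psi$. The same argument gives error at most $32\kappa+64\lambda\kappa\le(1+\lambda)\epsilon$.

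**Cost.** We have $n=O(CH\iota^2/\epsilon^2)$ and $\log|G|=O(\iota)$. The number of sketches is thus $\exp(O(mCH\iota^3/\epsilon^2))$.

Also $|Z|\le(N+1)^D$, so $|\Lambda|$ and $N_{\mathcal T}$ are $\exp(O(D\iota))$. Processing one sketch, or evaluating $\bar q^\theta$ at one state, takes time polynomial in $n,T,M,|\mathcal A|,|\Lambda|$ and $N_{\mathcal T}$. This is $\exp(O(D\iota))$. The algorithm draws $n+T(T+1)+2M$ states in total. ∎

### C.3 Proof of Corollary 1

For each $x$, the followers' Bellman or Shapley operator is a contraction. Strong concavity makes its stage solution unique, which defines $\pi^*(x)$.

Replace the followers' initial distributions by $\nu$. Run Algorithm 1 with $\delta=0$ and accuracy $\epsilon'=\min\{\epsilon/2,\ \tau\epsilon^2/(32CH^3)\}$. Let $(\hat x,\pi)$ be the output, and write $\pi^*=\pi^*(\hat x)$.

Fix the continuation values of $\pi^*$ and, if $m=2$, the opponent's policy $\pi^*_{-i}$. Follower $i$'s stage payoff is $(\tau/H)$-strongly concave and is maximized at $\pi_i^*(s)$. The loss from playing $\pi_i$ is the expected discounted sum of these nonnegative stage losses. Keeping only time zero gives
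$$J_i(\hat x,\pi^*)-J_i(\hat x,\pi_i,\pi^*_{-i})\ge\frac{\tau}{2H}\,\mathbb E_\nu\|\pi_i(s)-\pi_i^*(s)\|_1^2 .$$

For $m=1$, the left side equals $\psi\le\epsilon'$. For $m=2$, we use $J_1+J_2=1$ to write the sum of the two left sides as
$$J_1(\hat x,\pi_1^*,\pi_2)+J_2(\hat x,\pi_1,\pi_2^*)-J_1(\hat x,\pi)-J_2(\hat x,\pi)\le2\epsilon' .$$
In both cases, $\Delta(s)=\sum_i\|\pi_i(s)-\pi_i^*(s)\|_1$ satisfies $\mathbb E_\nu\Delta^2\le8H\epsilon'/\tau$.

On functions with values in $[0,1]$, the leader's Bellman operators under $\pi$ and $\pi^*$ differ at $s$ by at most $\Delta(s)$. The leader's state distribution is at most $C\nu$ at every time. Hence
$$|f(\hat x,\pi)-f(\hat x,\pi^*)|\le\sum_t\gamma^t\,\mathbb E\Delta(s_t)\le H\sqrt{8CH\epsilon'/\tau}\le\epsilon/2 .$$
Since $f(\hat x,\pi)\le f_0^*+\epsilon'$ and $f_0^*\le\inf_xf(x,\pi^*(x))$, the claim follows. ∎

### C.4 Proof of Corollary 2

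Every finite discounted stochastic game has a stationary Markov perfect equilibrium (Fink, 1964). By compactness, some $\mathbf z^*$ attains $f^*_{\rm MPE}$.

Run Algorithm 1 with $\delta=0$, allowing only labels with $w_{m+i}-w_i\le3\kappa$ for all followers. Restrict the sketches in the same way. By Lemma 1, the labels built from $\mathbf z^*$ in Appendix B.3 have gaps at most $2\kappa+\beta$. They are therefore allowed, and the proof of Theorem 1 applies unchanged. The output $\mathbf z$ has $f(\mathbf z)\le f^*_{\rm MPE}+32\kappa$.

Compute its value functions $V_j$ by linear programming. Let $E'$ be the set of states where $V_{m+i}-V_i>29\kappa$ for some follower $i$. Lemma 4 gives $E'\subseteq E$, so $C\nu(E')\le\beta$.

At each $s\in E'$, keep the leader's decision. Replace the followers' decisions by a $2\kappa$-equilibrium on the grid of the one-shot game with payoffs $(1-\gamma)u_i(s,z)+\gamma P_i(\cdot|s,z)V_i$. Such a point exists by Nash's theorem and (7), and a search over $Z$ finds it. Let $V_j'$ be the new value functions.

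Let $X_j$ be the supremum of $\mu|V_j'-V_j|$ over distributions $\mu\le C\nu$. The Bellman operator is unchanged outside $E'$, so $|V_j'-V_j|\le\gamma X_j$ there. Thus $X_j\le\beta+\gamma X_j$, which gives $X_j\le\kappa$. It follows that $f$ changes by at most $\kappa$ and that the new gaps outside $E'$ are at most $31\kappa$.

For any $\mu\le C\nu$, we also have
$$\mu V'_{m+i}\le\mu V_{m+i}+\kappa\le\mu V_i+31\kappa,\qquad \mu V_i\le\mu V_i'+\kappa .$$
At $s\in E'$, these bounds and the one-shot equilibrium property give $V'_{m+i}(s)\le V_i'(s)+34\kappa$. All the errors are at most $\epsilon$. ∎

## D Proofs for Section 5

### D.1 The reduction

Take a 3-CNF formula and integers $H\ge2$ and $k\ge1$. Split the variables into at most $B$ blocks of size at most $k^2$.

Let $\Xi$ be a multiset of vectors in $\{\pm1\}^{k^2}$ whose coordinates are unbiased and four-wise independent under the uniform distribution. One of size $\mathrm{poly}(k)$ is obtained by evaluating all polynomials of degree at most three over a binary field and keeping one bit of each value. For $k=1$, take $\Xi=\{\pm1\}$. We write $\xi_i$ for the coordinate assigned to variable $i$ within its block.

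The game starts at a uniformly random clause and has three kinds of states. Unspecified rewards are zero.

- **Absorbing states $\top$ and $\bot$.** The follower receives reward $1$ at $\top$.
- **Storage states $(b,\xi)$**, for each block $b$ and each $\xi\in\Xi$. The leader's first action pays the follower $1$ and moves to $\top$. Its other actions move to $\bot$.
- **Clause states.** The leader selects one of the three literals $(i,\sigma)$, which asserts that variable $i$ has sign $\sigma$. Simultaneously, the follower agrees or disagrees. Agreement pays the leader $1$. Disagreement pays the follower $1/(4k)$. With probability $1-1/H$, the next state is a uniformly random clause. Otherwise it is a uniformly random storage state in the block of $i$, conditioned on $\xi_i=\sigma$ after agreement and on $\xi_i=-\sigma$ after disagreement.

In (1), the clauses contribute $1$ and the absorbing states contribute $2$. Each storage state contributes at most $2/(H|\Xi|)$. Thus
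$$C\le3+2B/H .\tag{9}$$

**Lemma 7 (Gap of the reduction).** *If the formula is satisfiable, then $f_0^*=-1/(1+\gamma)$. If every assignment violates at least an $\eta_0$ fraction of the clauses, then every profile with $\psi\le\eta_0/(16k)$ has $f\ge-1/(1+\gamma)+\eta_0/4$.*

*Proof.* The follower's value at $(b,\xi)$ is the probability of the leader's first action there. Write it as $(1+v_b(\xi))/2$, with $v_b(\xi)\in[-1,1]$. For $i$ in block $b$, put $\hat v(i)=\mathbb E_\xi[v_b(\xi)\xi_i]$. The mean storage value given $\xi_i=\sigma$ minus the mean given $\xi_i=-\sigma$ equals $\sigma\hat v(i)$.

At a clause $s$, let $a_s$ be the probability of agreement. Let $h_s$ be the mean of $\sigma\hat v(i)$ under the leader's mixed action. Under every profile, the chain is at a clause at time $t$ with probability $\gamma^t$, and that clause is uniform. Since $\sum_t\gamma^{2t}=H/(1+\gamma)$,
$$J_0=\frac{\mathbb E_s[a_s]}{1+\gamma},\qquad J_1=\mathrm{const}(x)+\frac{1}{1+\gamma}\,\mathbb E_s\Big[a_s\Big(\gamma h_s-\frac1{4k}\Big)\Big],\tag{10}$$
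where $s$ is a uniformly random clause.

*Satisfiable formulas.* Let $(\sigma_i)$ be a satisfying assignment. For a probability vector $p$ on a block, let $X=\sum_ip_i\sigma_i\xi_i$. Four-wise independence gives $\mathbb EX^2=\|p\|_2^2$ and $\mathbb EX^4\le3\|p\|_2^4$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\|p\|_2}{\sqrt3}\ge\frac1{\sqrt3\,k}.$$
The minimax theorem now gives
$$\max_{v_b}\min_i\sigma_i\hat v(i)=\min_p\mathbb E|X|\ge\frac1{\sqrt3\,k}.$$
Let the leader use these maximizers and select a true literal in each clause. Since $\gamma\ge1/2$, we get $\gamma h_s>1/(4k)$. By (10), agreeing everywhere is an exact best response. It gives $J_0=1/(1+\gamma)$, the largest possible value.

*Formulas with a gap.* Given a profile, assign to each variable the sign of $\hat v(i)$, breaking ties arbitrarily. Let $F$ be the set of violated clauses. On $F$ we have $h_s\le0$. By (10), switching to disagreement on $F$ gains the follower at least $\mathbb E_s[a_s\mathbf 1_F(s)]/(8k)$.

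If $\psi\le\eta_0/(16k)$, then $\mathbb E_s[a_s\mathbf 1_F(s)]\le\eta_0/2$. Since $F$ has measure at least $\eta_0$, it follows that $\mathbb E_s[a_s]\le1-\eta_0/2$. Equation (10) gives the claim. ∎

### D.2 Proof of Theorem 2

Given parameters $(C,H,\epsilon)$ from the sequence, set
$$B=\Big\lfloor\frac{(C-3)H}{2}\Big\rfloor\ge\frac{CH}{10},\qquad k=\Big\lfloor\frac{\eta_0}{16\epsilon}\Big\rfloor\ge\frac{\eta_0}{32\epsilon}.$$
By (9), the game has coverability at most $C$. It accommodates $Bk^2=\Omega(CH/\epsilon^2)$ variables. A formula on $R$ variables therefore fits the parameters at some index $\Theta(R)$, and the resulting game has size $\mathrm{poly}(R)$.

We have $\epsilon\le\eta_0/(16k)<\eta_0/4$. By Lemma 7, the value of $f$ at any $\epsilon$-solution distinguishes the two kinds of formulas. This value is computed from (10). An algorithm with the stated running time would decide the gap problem in time $2^{o(R)}$. ∎

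### D.3 Proof of Proposition 1

By the PCP theorem (Arora et al., 1998), the gap problem of Section 5 is NP-hard for some constant $\eta_0>0$.

**(a)** Use Lemma 7 with $H=2$, $B=1$ and $k=\lceil\sqrt R\rceil$. Then (9) gives $C\le4$, and the two cases differ in $f_0^*$ by at least $\eta_0/4$.

**(b)** Take $H=2$ and $k=1$. Suppose there are $M$ clauses and variable $i$ occurs $o_i$ times. Give weight $1/M$ to each clause, weight $o_i/(2M)$ to each of the two storage states of $i$, and weight $1$ to each absorbing state. The weights sum to $6$. Let $\rho$ be their normalization.

Under every profile and at every time, the probability of a state is at most its weight, which is $6\rho(s)$. Starting outside the clauses contributes neither leader reward nor follower regret. So the new initial distribution multiplies both $f$ and $\psi$ by $1/6$. Lemma 7 gives hardness for $\epsilon=\eta_0/96$.

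**(c)** Use one initial state, storage states $(i,\pm1)$ for $i\le R$, and the states $\top,\bot$. Storage and absorbing states behave as above. Draw $\sigma\in\{\pm1\}^R$ uniformly.

At the initial state, an index $i$ is drawn uniformly. Agreement pays the leader $1$ and moves to $(i,\sigma_i)$. Disagreement pays the follower $9/10$ and moves to $(i,-\sigma_i)$. The kernel has rank four, (1) gives $C=5$, and $\nu$ does not depend on $\sigma$.

Let $a$ be the probability of agreement. Let $x(i,\pm1)$ be the probability of the leader's first action at $(i,\pm1)$, and put
$$X=\frac1R\sum_i\sigma_i\big(x(i,1)-x(i,-1)\big)\in[-1,1].$$
Then $J_0=a/2$, and the follower's gain from agreeing is $(X-9/10)/2$. Taking $X=1$ shows that $f_0^*=-1/2$. A $1/20$-solution therefore has $a\ge9/10$ and $a(9/10-X)/2\le1/20$, which forces $X\ge3/4$.

Suppose each state's decision depends on at most $R/100$ simulator calls, including preprocessing. Couple two runs that differ only in $\sigma_i$. They produce the same $x(i,1)$ unless one of those calls draws index $i$, which has probability at most $1/100$. The same holds for $x(i,-1)$. Hence $\mathbb EX\le1/50$. Markov's inequality applied to $X+1$ gives $\Pr[X\ge3/4]\le1.02/1.75<0.6$. For some $\sigma$, the algorithm therefore succeeds with probability less than $0.9$. ∎
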